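# Convergence of almost every connected swarm to a triangular pattern under open-loop modulation of the link length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attraction/repulsion virtual forces make triangular lattices locally stable, but a swarm that starts far from a lattice may never reach one. We show that this obstacle disappears when one parameter, the desired link length, follows a suitable open-loop signal common to all agents. We consider $n\ge d+2$ first-order agents in dimension $d\ge2$, with a given Lipschitz attraction/repulsion force tapered to zero at the sensing radius. For every connected target pattern, there is a signal under which almost every connected swarm converges to that pattern without collisions, whatever its starting time. With a finite sensing radius the signal may depend on $n$, and no time-invariant Lipschitz pair force has this property. With unlimited sensing, one signal serves all $n\ge d+2$. These are existence results, with no bound on the convergence time.

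## I. Introduction

Geometric pattern formation asks a group of identical agents to arrange themselves in a regular structure using only what they sense around them. Virtual forces are a natural tool for this task [2], [3]. Each agent adds up attractive and repulsive contributions from nearby agents, and needs no identifier, compass or messages.

The known guarantees for these forces fall short of self-organization from a disordered state. Cohesion is proved in [4], and convergence to a single equilibrium in [5], but the limit need not be the desired pattern. Giusti, Coraggio and di Bernardo [1] study the local asymptotic stability of triangular configurations, in line with the theory of rigid formations [6]. In their simulations, no run recovers a triangular configuration once the perturbation radius exceeds $0.45$ link lengths. Inverse design can make a pattern the ground state of a pair potential [7], which does not ensure that trajectories reach it. Global results use richer controllers, such as geometric rules with neighbor selection [8], or edge-specific data and auxiliary states [9].

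In this paper we keep the virtual-force law and let the desired link length vary in time, according to a schedule fixed in advance. For at least $d+2$ agents and a force satisfying Assumption 1 below, we prove the following.

(i) For any sensing radius, a given number of agents and any connected target, some schedule makes almost every connected swarm converge to the target. Triangular, square, hexagonal and three-dimensional patterns are all covered.

(ii) With unlimited sensing, the schedule can be chosen independently of the number of agents.

(iii) With finite sensing, no time-invariant Lipschitz pair force achieves (i).

(iv) For triangular targets and a short-range force with a nondegenerate zero, finitely many switchings followed by the law of [1] succeed with probability arbitrarily close to one. Here the initial positions have given densities, and only an upper bound on the number of agents is needed.

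The closest work in method is that of Agrachev and Letrouit [10]. They steer finitely many point clouds with generic symmetric vector fields, and ask what can be done with pairwise interactions. Time-dependent pair forces also appear as generative models in [11]. Our force is prescribed, cannot be reversed and may have finite range, and we need convergence on a set of full measure. We borrow the use of Lie brackets and conjugation from the control of ensembles and diffeomorphisms [12], [13]. Removing uncertainty by an open-loop signal is the idea behind sensorless manipulation [14].

## II. Mathematical preliminaries

Fix $d\ge2$ and a *sensing radius* $R_s\in(0,\infty]$.

**Definition 1 (Configurations).** A configuration of $n$ agents is an $n\times d$ matrix $x$ with rows $x_1,\dots,x_n$. The space of configurations with center $\frac1n\sum_i x_i=0$ is $\mathcal X_n$. The compact group $\Gamma=S_n\times O(d)$ acts on it by relabelings, rotations and reflections. The elements of $\Gamma x$ are the *copies* of $x$.

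The words *invariant* and *equivariant* refer to $\Gamma$. A *law* is a probability measure that is absolutely continuous with respect to Lebesgue measure.

For a pair $e=\{i,j\}$, oriented arbitrarily, let $b_e\in\mathbb R^n$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Set
$$r_e=x_i-x_j,\qquad s_e=\|r_e\|^2,\qquad A_e(x)=b_eb_e^{\mathsf T}x,\qquad \sigma_{ee'}=b_e\cdot b_{e'}.$$
Two pairs are *adjacent* if they share exactly one agent, that is, if $\sigma_{ee'}=\pm1$. Viewing vector fields as derivations, we have
$$A_er_{e'}=\sigma_{ee'}r_e,\qquad A_es_e=4s_e,\qquad c_{ee'}:=A_es_{e'}=2\sigma_{ee'}\,r_e\cdot r_{e'}.\tag{1}$$

**Definition 2 (Connected configuration).** A configuration is *connected* if the pairs with $\|r_e\|<R_s$ form a connected graph on all the agents, called the *sensing graph*. The set $\mathcal C_n\subset\mathcal X_n$ of these configurations is open and star-shaped about $0$.

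**Definition 3 (Lattice configuration).** Given $0<R<R_a<R_s$, a *lattice configuration* is one in which every distance equals $R$ or exceeds $R_a$, and the pairs at distance $R$ form an infinitesimally rigid framework. For $d=2$ and $R_a<\sqrt3R$, these are the *triangular configurations* of [1].

**Definition 4 (Generic configuration).** The *wall forms* are the quadratic forms $s_e-s_{e'}$ for $e\ne e'$, and $c_{ee'}$ for adjacent $e,e'$. The set $\mathcal G_n$ consists of the connected configurations that are collision-free, span $\mathbb R^d$, and at which no wall form vanishes.

We use two groups of standard facts.

*Product formulas* [19]. Let $V,W$ be smooth fields, bounded with all their derivatives. Repeatedly following $V,W$ for a time $\xi$ each approximates the flow of $V+W$ as $\xi\to0$. Repeatedly following $V,W,-V,-W$ for a time $\sqrt\xi$ each approximates the flow of $[V,W]$. After a linear change of time, the approximation is uniform on bounded time intervals. The first formula also holds for finitely many locally Lipschitz fields, along compact families of trajectories.

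*Compact group actions* [20]. Each orbit of $\Gamma$ is a compact submanifold and has a tubular neighborhood with a smooth equivariant nearest-point map. Where $\Gamma$ acts freely, the quotient is a manifold, and its vector fields lift to equivariant fields.

## III. Problem statement

A function $g$ of the distance defines the *pair force*
$$X_g=\sum_e\frac{g(\|r_e\|)}{\|r_e\|}A_e .$$
We study the swarm
$$\dot x_i=\sum_{j\ne i}\kappa(\|x_i-x_j\|)\,f\!\left(\frac{\|x_i-x_j\|}{\lambda(t)}\right)\frac{x_i-x_j}{\|x_i-x_j\|}.\tag{2}$$
Here $f$ is the interaction function and $\kappa$ is a sensing taper, as in [3]. The *schedule* $\lambda(t)>0$ is piecewise constant, with finitely many switchings in each bounded interval. If $f(R)=0$, the desired link length at time $t$ is $\lambda(t)R$. Only $\lambda$ is to be designed, and it may not depend on the state.

**Assumption 1.**

- (a1) $\kappa:[0,\infty)\to[0,1]$ is Lipschitz, and $\kappa(z)>0$ exactly when $z<R_s$.
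- (a2) $f:[0,\infty)\to\mathbb R$ is bounded and Lipschitz, and $f(0)>0$.
- (a3) For some $p>0$, the integral $\int_0^\infty f(z)z^{p-1}dz$ converges absolutely and equals zero.

**Remark 1.** Condition (a3) is automatic for the usual attraction/repulsion functions. Suppose that $f$ satisfies (a2), is positive on $[0,R)$, is negative on $(R,R_a)$, and vanishes beyond $R_a$. Then $\int_0^\infty f(z)(z/R)^p\,dz/z$ tends to $+\infty$ as $p\to0$ and to $-\infty$ as $p\to\infty$, so it has a zero. If $\kappa=1$ on $[0,R_a]$ and $\lambda\equiv1$, then (2) is the law of [1], except that we exclude a jump of $f$ at $R_a$. The saturated Lennard-Jones function $\min\{az^{-2c}-bz^{-c},1\}$ simulated in [1] also qualifies, because the integral tends to $-\infty$ as $p\uparrow c$.

Pair forces preserve the center [1, Lemma 1], so we work in $\mathcal X_n$.

**Lemma 1.** *Under Assumption 1, for any schedule and starting time, almost every solution of (2) exists forever without collisions. The solution maps carry laws to laws.*

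*Proof.* We adapt an argument of Aizenman [18]. It suffices to treat a constant $\lambda$ on $[0,T]$. The field is $X_g$ with $g=\kappa f(\cdot/\lambda)$. It is bounded, and locally Lipschitz away from collisions. Since $g\ge0$ near $0$,
$$\operatorname{div}X_g=2\sum_e\Big(g'(\|r_e\|)+(d-1)\frac{g(\|r_e\|)}{\|r_e\|}\Big)\ge-C\quad\text{a.e.}$$
By Liouville's formula, the flow $\phi_t$ satisfies $|\phi_t^{-1}(B)|\le e^{Ct}|B|$ for Borel sets $B$.

Take a compact set of collision-free initial conditions, and let $S$ be the subset that collides by time $T$. For small $\eta$, each solution from $S$ spends a time at least $c\eta$ in the region where some distance is below $\eta$. The reachable part of this region has volume $O(\eta^d)$. Fubini's theorem gives $\eta|S|=O(\eta^d)$, so $|S|=0$. ∎

Our goal is convergence from almost every connected configuration. With finite sensing, this requires time variation.

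**Proposition 1.** *Let $R_s<\infty$ and $n\ge3$. Let $g$ be Lipschitz and vanish on $[R_s,\infty)$, and let $S\subset\mathcal C_n$ be compact. Then there is a nonempty open set of connected configurations from which no solution of $\dot x=X_g$ converges to $S$.*

One such set $S$ contains all lattice configurations of $n$ agents.

*Proof.* If $g\ge0$, then $\|x\|^2$ is nondecreasing. Slightly dilating a point of $S$ of largest norm gives a connected configuration with a neighborhood as required.

Otherwise $g(z_0)<0$ for some $z_0\in(0,R_s)$. Place $\lfloor n/2\rfloor$ pairs of length $z_0$ on a line, followed by a single agent if $n$ is odd. Leave gaps of exactly $R_s$ between consecutive groups. Each pair then contracts about its midpoint. After a short time the following holds, for some $z_1<z_0$ with $g(z_1)<0$:

- every pair is shorter than $z_1$;
- the closed balls of diameter $z_1$ about the midpoints, and the single agent, are more than $R_s$ apart.

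This condition is open, persists under the flow, and implies disconnection. It is therefore also reached from all nearby initial conditions, which include an open set of connected ones. ∎

## IV. Convergence to a prescribed configuration

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let $n\ge d+2$ and $x^*\in\mathcal C_n$. There is a schedule on $[0,\infty)$ with the following property. For every starting time and almost every connected initial configuration, the solution of (2) is collision-free and converges to a copy of $x^*$.*

*(ii) Let $R_s=\infty$, and choose a target $x_n^*\in\mathcal X_n$ for every $n\ge d+2$. A single schedule has the property in (i) for all these $n$.*

In general a null set must be excluded, since a collinear swarm stays collinear.

The proof rests on the next lemma, proved in the Appendix. Call $X_g$ a *smooth force* if $g\in C_c^\infty(0,R_s)$. Let $\mathfrak g$ be the Lie algebra generated by the smooth forces, each acting on swarms of all sizes at once.

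**Lemma 2.** *Let $n\ge d+2$. Let $Y$ be a smooth equivariant field with compact support in $\mathcal G_n$, extended by zero to smaller swarms. Let $K$ be a compact set of configurations of at most $n$ agents, in each of which all distances are distinct. Then $Y$ is a uniform limit on $K$ of elements of $\mathfrak g$.*

*Proof of Theorem 1.* The schedule is built in stages. Each stage brings most initial conditions close to the target, while barely disturbing most of those already there. The swarms that a stage misses may fall apart, so we must also show that they can be recovered later.

### Step 1 (Generating all forces from one)

We claim that, for a compact interval $I\subset(0,\infty)$, the finite sums
$$\sum_j a_jf(z/\lambda_j),\qquad a_j>0,\ \lambda_j>0,\tag{3}$$
are dense in $C(I)$. The argument is in the style of Wiener's Tauberian theorem.

If the claim fails, the Hahn–Banach theorem gives a nonzero signed measure $\nu$ on $I$ such that $H(\lambda):=\int f(z/\lambda)\,d\nu(z)\ge0$ for all $\lambda>0$. For $\operatorname{Re}\zeta=p$, Fubini's theorem gives
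$$\int_0^\infty H(\lambda)\lambda^{-\zeta-1}d\lambda=\int_0^\infty f(z)z^{\zeta-1}dz\cdot\int_I z^{-\zeta}d\nu(z).$$
At $\zeta=p$ the right side vanishes by (a3). Since $H$ is continuous and nonnegative, $H\equiv0$.

Along the line $\operatorname{Re}\zeta=p$, the first factor on the right is the Fourier transform of a nonzero integrable function, so it is nonzero on some segment. The second factor is entire and vanishes on that segment. Hence it vanishes identically and $\nu=0$, a contradiction.

Adding approximations of the constants $M$ and $-M$, with $M$ large, makes $\sum_ja_j$ as large as we wish.

### Step 2 (Recoverable configurations)

Let $\mathcal O_n$ be the set of configurations, connected or not, that some finite concatenation of flows of smooth forces carries into $\mathcal G_n$. It is open and invariant. We prove that:

- (O1) $\Gamma$ acts freely on $\mathcal O_n$;
- (O2) a collision-free solution of (2) never leaves $\mathcal O_n$;
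- (O3) $\mathcal O_n$ is connected and contains almost every point of $\mathcal C_n$.

A configuration in $\mathcal G_n$ has distinct distances and spans $\mathbb R^d$, so its stabilizer is trivial. Equivariant flows preserve stabilizers, which gives (O1).

For (O2), let a solution with constant $\lambda$ go from $x\in\mathcal O_n$ to $y$. On compact intervals in $(0,\infty)$, the function $-\kappa f(\cdot/\lambda)$ is a uniform limit of functions in $C_c^\infty(0,R_s)$. By Grönwall's inequality, a smooth force carries $y$ arbitrarily close to $x$, and so into $\mathcal O_n$. Thus $y\in\mathcal O_n$.

For (O3), write a wall form built from $e,e'$ as $q=\operatorname{tr}(x^{\mathsf T}Qx)$. The symmetric matrix $Q$ has range $\operatorname{span}(b_e,b_{e'})$. So $q$ has rank $2d\ge4$ and is irreducible. Let $\mathcal Z$ be the union of:

- the configurations with a collision;
- the configurations that do not span $\mathbb R^d$;
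- the sets $\{q=q'=0\}$, where $q$ is a wall form, $q'$ is another wall form or some $A_\ell q$, and $q'$ is not a multiple of $q$.

These algebraic sets have codimension at least $d$, $n-d$ and $2$, respectively. Hence $\mathcal C_n\setminus\mathcal Z$ is connected and has full measure in $\mathcal C_n$. It contains $\mathcal G_n$.

Let $x\in\mathcal C_n\setminus(\mathcal Z\cup\mathcal G_n)$. Up to scalar multiples, exactly one wall form $q$ vanishes at $x$. Let $J=e\cup e'$ if its two pairs are adjacent, and $J=e$ otherwise. Since $n\ge4$, some edge $\ell$ of the sensing graph has exactly one end in $J$. It is adjacent to $e$ or $e'$, so $Qb_\ell\ne0$. The entries of $b_\ell$ over $J$ sum to $\pm1$, while those of $b_e$ and $b_{e'}$ sum to $0$. So $b_\ell\notin\operatorname{range}Q$.

The form $A_\ell q$ has matrix $(Qb_\ell)b_\ell^{\mathsf T}+b_\ell(Qb_\ell)^{\mathsf T}$, whose range contains $b_\ell$. It is therefore not a multiple of $q$, and $A_\ell q(x)\ne0$. For the same reason no form $s_\ell-s_{\ell'}$ with $\ell'\neq\ell$ is a multiple of $q$, so no other pair has the length of $\ell$. Hence some smooth force equals $A_\ell$ near $x$, and it moves $x$ into $\mathcal G_n$.

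Thus $\mathcal G_n\subset\mathcal C_n\setminus\mathcal Z\subset\mathcal O_n$. Every point of $\mathcal O_n$ is joined to $\mathcal G_n$ by a path in $\mathcal O_n$, and (O3) follows.

### Step 3 (Realizable motions)

We treat both parts of the theorem together, with the following notation.

- In case (i), $\mathcal X=\bigsqcup_{d+2\le m\le n}\mathcal X_m$, $\mathcal G=\mathcal G_n$ and $\mathcal O=\mathcal O_n$. The smaller sizes are included for use in Theorem 2.
- In case (ii), $\mathcal X$, $\mathcal G$ and $\mathcal O$ are the disjoint unions over all sizes at least $d+2$.

A field on $\mathcal X$ is *admissible* if it is smooth, equivariant, and bounded with all its derivatives on each $\mathcal X_m$. A *motion* $(\Phi_\tau)_{0\le\tau\le T}$ is a finite concatenation of flows of admissible fields.

A motion is *realizable* if, for every law $\mu$ on $\mathcal X$ and every $\varepsilon>0$, there are a schedule of finite duration $T'\ge1$ and a continuous nondecreasing map $\tau$ of $[0,T']$ onto $[0,T]$ such that
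$$\mu\Big\{x:\max_{t\le T'}\|\phi_t(x)-\Phi_{\tau(t)}(x)\|<\varepsilon\Big\}>1-\varepsilon.\tag{4}$$
Here $\phi_t$ is the solution map of (2), and colliding solutions count as failures. The set in (4) is open.

*Concatenations of realizable motions are realizable.* First realize the second motion for the image of $\mu$ under the first. Choose a compact subset of its success set of nearly the same measure. Then realize the first motion so accurately that its errors are small compared with the distance from this compact set to the failure set. Uniform continuity of the second motion gives (4).

Also, directly from the definition, a motion is realizable if realizable motions approximate it in the sense of (4).

*The flow of a smooth force $X_g$ is realizable.* Choose a compact collision-free set of measure above $1-\varepsilon$. Its trajectories remain collision-free, because the smooth field $X_g$ is tangent to each collision subspace. The distances near these trajectories thus lie in a compact interval $I\subset(0,\infty)$. Approximate $g/\kappa$, extended by zero, by a sum (3) on $I$. Let $\lambda$ cycle through the values $\lambda_j$ for times $a_j\xi$. For small $\xi$, the product formula and Grönwall's inequality give (4). Taking $\sum_ja_j$ large gives $T'\ge1$.

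By the product formulas, the admissible fields $V$ for which the flows of $\pm V$ are realizable form a Lie algebra $\mathfrak r$. We have shown that $\mathfrak g\subset\mathfrak r$.

*The algebra $\mathfrak r$ contains every smooth equivariant field $Y$ with compact support in $\mathcal G$.* In case (i), the configurations with distinct distances form an open set of full measure, preserved by the flow of $Y$. Lemma 2 approximates $Y$ by elements of $\mathfrak g$ on its compact subsets, and Grönwall's inequality concludes.

In case (ii), use $\mathcal G$ itself, which has full measure. A compact set $K\subset\mathcal G$ involves finitely many sizes, and we approximate $Y$ on $K$ by induction on the size. Suppose $Z\in\mathfrak g$ works for sizes below $n$. Apply Lemma 2 to $\psi(Y-Z)$, where $\psi\in C_c^\infty(\mathcal G_n)$ is invariant and equals $1$ on $K\cap\mathcal X_n$. Adding the resulting element to $Z$ handles size $n$ as well.

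### Step 4 (Capturing new swarms while holding the old ones)

**Claim.** *Let $\mathcal W\subset\mathcal G$ be open and invariant, and let it meet every size present in $\mathcal G$. Let $P\subset\mathcal W$ be compact and invariant. For any law on $\mathcal O$ and any $\varepsilon>0$, some realizable motion fixes $P$ pointwise at all times and carries mass above $1-\varepsilon$ into $\mathcal W$. In case (i), its end map is the identity on smaller swarms.*

Fix an invariant $\psi\in C_c^\infty(\mathcal G)$ equal to $1$ on $P$. For each smooth force, the field $(1-\psi)X_g=X_g-\psi X_g$ lies in $\mathfrak r$ and vanishes on $P$.

Flows of these fields carry any $x\in\mathcal O\setminus P$ into $\mathcal G\setminus P$. If $x\in\mathcal G$, no motion is needed. Otherwise, follow smooth forces from $x$ to $\mathcal G$, and stop at a time when the trajectory is in $\mathcal G$ but has not yet met $\operatorname{supp}\psi$. Up to that time the factor $1-\psi$ has no effect.

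Let $\Phi$ be the end map of this motion, and put $U_x=\mathcal O\cap\Phi^{-1}(\mathcal G\setminus P)$. This is an invariant open neighborhood of $x$. Let $Y$ be a smooth equivariant field with compact support in $U_x$. Perform the motion leading to $\Phi$, then the flow of $\Phi_*Y$, then the first motion backwards. The result is realizable and fixes $P$ throughout. Its end map is a flow map of $Y$, which in case (i) is the identity on smaller swarms.

By (O1), $M=(\mathcal O\setminus P)/\Gamma$ is a manifold, and its components have dimension at least $2$. Let $\mathcal D$ be the group generated by the flows of fields with compact support in one of the sets $U_x/\Gamma$. Each element of $\mathcal D$ is induced by a realizable motion that fixes $P$ throughout.

Every component of $M$ meets $\mathcal W/\Gamma$. Indeed, by (O3), a component of $\mathcal O_n\setminus P$ is either all of $\mathcal O_n$ or has a boundary point in $P\subset\mathcal W$.

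By Vitali's covering theorem, finitely many disjoint closed coordinate balls, each inside some $U_x/\Gamma$, miss less than $\varepsilon$ of the mass of $M$. We move their centers into $\mathcal W/\Gamma$ one at a time, fixing the other centers. This is possible for two reasons. Removing finitely many points does not disconnect a component of $M$. Moreover, the subgroup of $\mathcal D$ fixing those points has open orbits in their complement, so it is transitive on each component of that complement.

The resulting element of $\mathcal D$ sends a neighborhood of each center into $\mathcal W/\Gamma$. Precede it by flows, with disjoint supports, that shrink the balls into these neighborhoods. The mass on $P$ stays in $\mathcal W$, and the claim follows.

### Step 5 (A funnel towards the target)

A lattice has many equal distances, so the target need not lie in $\mathcal G$. We approach it from within $\mathcal G$.

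Let $D(x)=\operatorname{dist}(x,\Gamma x^*)$. Choose a tubular neighborhood $\{D<\rho\}\subset\mathcal C_n$, with nearest-point map $\pi$. The equivariant field $Y_0(x)=\pi(x)-x$ has the flow
$$x\mapsto\pi(x)+e^{-t}(x-\pi(x)).$$
Let $\mathcal W$ be the interior of the set of points of the tube whose trajectory lies in $\mathcal G_n$ for all $t\ge0$. It is invariant, and this flow maps it into itself.

To see that $\mathcal W\ne\emptyset$, let $N$ be the normal space to $\Gamma x^*$ at $x^*$. Within the tube, the complement of $\mathcal G_n$ is the invariant zero set of a nonzero polynomial. This polynomial does not vanish identically on $x^*+N$, because the $\Gamma$-images of $x^*+N$ cover the tube. Choose $v\in N$ at which the lowest-order homogeneous part of this restriction, expanded at $x^*$, is nonzero. Then $x^*+tv'\in\mathcal G_n$ for all $v'\in N$ near $v$ and all $0<t\le t_*$, for some $t_*>0$. The $\Gamma$-images of this truncated cone contain an open set, which lies in $\mathcal W$.

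In case (ii), we do this for each size and let $\mathcal W$ be the union.

### Step 6 (Constructing the schedule)

Fix a law $\mu$ with positive density on $\mathcal O$, and put $t_0=0$. Suppose the schedule is defined up to time $t_k$. For $j\le k$, let $\mu_{j,k}$ be the distribution at time $t_k$ of a solution started at time $t_j$ with law $\mu$. By Lemma 1 and (O2),
$$\mu_k=\frac1{k+1}\sum_{j=0}^k\mu_{j,k}$$
is a law on $\mathcal O$. Choose a compact invariant set $P_k\subset\mathcal W$ with $\mu_k(\mathcal W\setminus P_k)<2^{-k}$. Consider the following realizable motion.

1. Move $P_k$ along $Y_0$ until $D<2^{-k}$ on its image $P_k'$. The paths fill a compact subset of $\mathcal W$, so $Y_0$ can be cut off to a field with compact support in $\mathcal G$.
2. Apply Step 4, with $P=P_k'$ and $\varepsilon=2^{-k}$, to the image of $\mu_k$.

The end map sends a compact set of $\mu_k$-measure above $1-2^{-k}$ onto a compact subset of $\mathcal W$. Realize the motion with an error smaller than both $2^{-k}$ and the distance from this subset to the complement of $\mathcal W$. This defines the schedule up to a time $t_{k+1}\ge t_k+1$.

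There is then a set $B_k$ with $\mu_k(B_k)\le3\cdot2^{-k}$ such that $x(t_k)\notin B_k$ implies $x(t_{k+1})\in\mathcal W$. If $x(t_k)\in\mathcal W\setminus B_k$, we also have
$$D(x(t_{k+1}))\le2^{1-k},\qquad \max_{t_k\le t\le t_{k+1}}\|x(t)-x(t_k)\|\le D(x(t_k))+2^{-k}.\tag{5}$$

For each $j$, the bounds $\mu_{j,k}(B_k)\le3(k+1)2^{-k}$ are summable in $k$. By the Borel–Cantelli lemma, almost every solution started in $\mathcal O$ at time $t_j$ satisfies $x(t_k)\notin B_k$ for all large $k$. For such a solution, $x(t_k)\in\mathcal W$ and (5) hold for all large $k$. Its displacements over successive stages are therefore summable, and it converges to a point where $D=0$.

Finally, take any starting time. By (O3), (O2) and Lemma 1, almost every connected configuration reaches $\mathcal O$ at the next time $t_j$, outside the exceptional null set. Lemma 1 also excludes collisions. ∎

The schedule of Theorem 1 keeps switching forever. For lattice targets it can be stopped, at the price of an arbitrarily small probability of failure.

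**Theorem 2.** *Let Assumption 1 hold, with $\kappa=1$ on $[0,R_a]$ and $f=0$ on $[R_a,\infty)$. Let $f$ be $C^1$ near $R$, with $f(R)=0$ and $f'(R)<0$. For each $n$ with $d+2\le n\le n_{\max}$, let $x_n^*$ be a lattice configuration and $\nu_n$ a law on $\mathcal C_n$.*

*For every $\varepsilon>0$ there is one schedule, with finitely many switchings and equal to $1$ afterwards, with the following property. For each such $n$, a swarm drawn from $\nu_n$ at time $0$ converges exponentially to a copy of $x_n^*$ with probability above $1-\varepsilon$.*

*Proof.* We first recall the local argument (see [1], [6]). Near $\Gamma x_n^*$, system (2) with $\lambda=1$ is the gradient flow of a $C^2$ energy $V$, normalized to vanish on the orbit. Its Hessian there is a positive multiple of $M^{\mathsf T}M$, where $M$ is the rigidity matrix. By infinitesimal rigidity, the kernel in $\mathcal X_n$ is the tangent space of the orbit. Hence $V$ and $\|\nabla V\|^2$ are both comparable to $D^2$. So $V$ and the velocity decay exponentially from every point of some invariant open neighborhood of the orbit. Let $\mathcal W_n$ be the intersection of this neighborhood with $\mathcal G_n$.

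We now use induction on $n$. Suppose a finite schedule puts mass above $1-\varepsilon$ in $\mathcal W_m$ for every size $m<n$. By Lemma 1, (O2) and (O3), it sends $\nu_n$ to a law on $\mathcal O_n$. Step 4 with $P=\emptyset$ gives a motion that puts mass above $1-\varepsilon$ in $\mathcal W_n$ and returns smaller swarms to where they were. Realize this motion for the average of the current laws of all sizes up to $n$. The sets $\mathcal W_m$ are open and the inequalities are strict, so a sufficiently accurate realization preserves all of them. After size $n_{\max}$, set $\lambda=1$. ∎

## V. Conclusions

Under Assumption 1, open-loop modulation of the desired link length lets virtual forces assemble any connected pattern of at least $d+2$ agents, from almost every connected configuration. With finite sensing, time-invariant Lipschitz pair forces cannot do so.

The agents must share a clock. We give no bound on the duration of the stages, the switching rate or the range of $\lambda$. Theorem 1 asserts convergence but not Lyapunov stability, and the sensing graph may disconnect along the way. It remains open whether efficient or periodic schedules can achieve probability one, and whether one schedule can do so for all sizes when the sensing radius is finite.

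## Appendix: Proof of Lemma 2

The idea is that distinct distances can serve as names for the pairs, as in the reconstruction of generic point sets from unlabeled distances [15].

Fix $x^\circ\in\mathcal G_n$. By an invariant partition of unity, it suffices to treat fields supported in one invariant neighborhood of $x^\circ$, which may depend on $K$.

Choose a spanning tree $E$ of the sensing graph of $x^\circ$. For $\alpha\in E$, choose open intervals $I_\alpha\ni s_\alpha(x^\circ)$ with disjoint compact closures in $(0,R_s^2)$. Let $\Omega$ be the open set of configurations of at most $n$ agents in which each $\bar I_\alpha$ contains the squared length of at most one pair. For short intervals, $\Omega\supset K\cup\{x^\circ\}$. Let $\mathfrak h$ be the closure of $\mathfrak g$ in $C^\infty(\Omega)$, which is a Lie algebra.

Let $\Omega_\alpha\subset\Omega$ be the open set where some pair $e_\alpha(x)$ has its squared length in $I_\alpha$. This pair is locally constant. From now on, a subscript $\alpha$ refers to $e_\alpha(x)$. For $\chi\in C_c^\infty(I_\alpha)$, the smooth force $\sum_e\chi(s_e)A_e$ equals $\chi(s_\alpha)A_\alpha$ on $\Omega$. Here and below, expressions containing a cutoff are extended by zero.

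### Step A (Multipliers of one edge)

Define
$$H_\alpha=\{h\in C^\infty(\Omega_\alpha):\ \chi(s_\alpha)hA_\alpha\in\mathfrak h\ \text{ for all }\chi\in C_c^\infty(I_\alpha)\}.$$
This closed subspace contains $1$ and is stable under multiplication by smooth functions of $s_\alpha$. We show that it is an algebra, is stable under $A_\alpha$, and contains $Xs_\alpha$ for every $X\in\mathfrak h$.

Drop the subscript, and take $\tilde\chi\in C_c^\infty(I_\alpha)$ equal to $1$ near $\operatorname{supp}\chi$. For any fields $V,W$,
$$[V,sW]-[sV,W]=(Vs)W+(Ws)V.\tag{6}$$
Let $h,k\in H_\alpha$. With $V=\tilde\chi hA$ and $W=\chi kA$, the right side of (6) is $8s\chi hkA$, so $hk\in H_\alpha$. Next,
$$[\tilde\chi A,\chi hA]=(4s\chi'h+\chi\,Ah)A,$$
so $Ah\in H_\alpha$. Finally, for $X\in\mathfrak h$, $V=\tilde\chi A$ and $W=\chi A$,
$$[s^2W,[V,X]]-2[sW,[sV,X]]+[W,[s^2V,X]]=-16\,s\chi\,(Xs)A.$$
To check this, substitute $[s^jV,X]=s^j[V,X]-js^{j-1}(Xs)V$. The terms containing $[V,X]$ cancel, and (6) evaluates the rest. Hence $Xs\in H_\alpha$.

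By polynomial approximation, a closed unital algebra of smooth functions contains every smooth function of finitely many of its elements.

### Step B (Passing multipliers along the tree)

Fix $\chi_\alpha\in C_c^\infty(I_\alpha)$ with $\chi_\alpha(s_\alpha(x^\circ))\ne0$. For edges $\alpha,\beta$ adjacent in $E$, put
$$w_{\alpha\beta}=w_{\beta\alpha}=\chi_\alpha(s_\alpha)\chi_\beta(s_\beta)c_{\alpha\beta}.$$
Step A with $X=\chi_\beta(s_\beta)hA_\beta$ gives $w_{\alpha\beta}H_\beta\subset H_\alpha$.

Take a cyclic sequence of successively adjacent edges that visits every edge of $E$, and let $w$ be the product of the factors $w_{\alpha\beta}$ along it. Then $w(x^\circ)\ne0$, because $x^\circ\in\mathcal G_n$. For any $\alpha,\beta$, the cycle splits into two walks from $\beta$ to $\alpha$, with products $w'$ and $w''$. For $h\in H_\beta$, both $w'h$ and $w''$ lie in $H_\alpha$. Therefore
$$wH_\beta\subset H_\alpha\qquad\text{for all }\alpha,\beta\in E.\tag{7}$$

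Let $\Omega'=\{w\ne0\}$. Let $H$ consist of the functions $h\in C^\infty(\Omega')$ such that $\theta(w)h\in H_\alpha$ for every smooth $\theta$ vanishing near $0$. By (7), applied to $(\theta(w)/w)h$, this condition does not depend on $\alpha$.

Choose $\tilde\theta$ vanishing near $0$ and equal to $1$ near $\operatorname{supp}\theta$. The identities
$$\theta(w)hk=(\theta(w)h)(\tilde\theta(w)k),\qquad \theta(w)A_\alpha h=\theta(w)A_\alpha(\tilde\theta(w)h)$$
show that $H$ is an algebra stable under every $A_\alpha$. It is closed and contains $1$ and every $s_\alpha$. If $h\in H$ has compact support in $\Omega'$, then $hA_\alpha\in\mathfrak h$ for all $\alpha$.

### Step C (Recognizing the configuration)

Let $u$ be the map on $\Omega'$ whose components are all the functions $A_{\alpha_j}\cdots A_{\alpha_1}s_{\alpha_0}$ with $0\le j\le n$. They are invariant and belong to $H$. Suppose that $u(x)$ is sufficiently close to $u(x^\circ)$.

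For $\alpha\ne\beta$, (1) gives
$$A_\beta c_{\alpha\beta}=2\sigma_{\alpha\beta}^2s_\beta+2c_{\alpha\beta}.$$
Since $\sigma_{\alpha\beta}^2\in\{0,1\}$, the pairs $e_\alpha(x)$ and $e_\beta(x)$ are adjacent exactly when $\alpha$ and $\beta$ are.

For three mutually adjacent pairs, (1) also gives
$$A_\gamma c_{\alpha\beta}=\omega\,(c_{\alpha\gamma}+c_{\beta\gamma}),\qquad\omega=\sigma_{\alpha\beta}\sigma_{\beta\gamma}\sigma_{\gamma\alpha}.$$
Here $\omega=1$ if the pairs share an agent, and $\omega=-1$ if they form a triangle. At $x^\circ$ the three numbers $c$ are nonzero, so some two have a nonzero sum. Hence $\omega(x)=\omega(x^\circ)=1$.

We now argue as in Whitney's theorem on line graphs [16]. For each internal vertex $v$ of $E$, the pairs $e_\alpha(x)$ with $v\in\alpha$ share one agent $\iota(v)$. Distinct internal vertices lie on disjoint edges, so their images differ. For a leaf $v$ on the edge $\alpha=\{v,v'\}$, let $\iota(v)$ be the end of $e_\alpha(x)$ other than $\iota(v')$. This agent lies on no other $e_\beta(x)$: otherwise $v'\in\beta$, and so $e_\beta(x)=e_\alpha(x)$. Thus $\iota$ is injective. It follows that $x$ has exactly $n$ agents, and that after relabeling $e_\alpha(x)=\alpha$ for all $\alpha$.

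With this labeling, if $\alpha_0,\dots,\alpha_j$ are the consecutive edges of a simple path in $E$ and $j\ge1$, then (1) gives
$$A_{\alpha_j}\cdots A_{\alpha_1}s_{\alpha_0}=\pm2\,r_{\alpha_0}\cdot r_{\alpha_j},$$
with a sign independent of $x$. So the Gram matrix $(r_\alpha\cdot r_\beta)_{\alpha,\beta\in E}$ is a fixed linear function $G(u(x))$. This matrix determines $x$ up to $O(d)$. It embeds the spanning configurations, modulo $O(d)$, as a submanifold of the symmetric matrices.

For a small ball $B$ about $u(x^\circ)$, the set $U=u^{-1}(B)$ is therefore an invariant neighborhood of $x^\circ$ contained in $\mathcal G_n$. Every invariant $h\in C_c^\infty(U)$ can be written on $\Omega'$ as $\zeta(u)F(G(u))$, where $F$ is smooth and $\zeta\in C_c^\infty(B)$ equals $1$ on $u(\operatorname{supp}h)$. Hence $h\in H$, and $hA_\alpha\in\mathfrak h$ for all $\alpha\in E$.

### Step D (Generating all directions)

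The set $U$ is the disjoint union of the relabelings of its part $U_0$ where $e_\alpha(x)=\alpha$ for all $\alpha$. We work on $U_0$ and extend fields equivariantly.

Let $\mathfrak l$ be the set of linear maps $L$ of $\mathbf 1^\perp\subset\mathbb R^n$ such that the field $h(x)Lx$ lies in $\mathfrak h$ for every $O(d)$-invariant $h\in C_c^\infty(U_0)$. For two such linear fields $V,W$, and an invariant cutoff $\tilde h$ equal to $1$ near $\operatorname{supp}h$,
$$[\tilde hV,hW]=h[V,W]+(Vh)W.$$
So $\mathfrak l$ is a Lie algebra. By Step C it contains $b_\alpha b_\alpha^{\mathsf T}$ for all $\alpha\in E$.

These matrices generate all linear maps of $\mathbf 1^\perp$ (compare [17]). Indeed, orient two adjacent pairs so that $b\cdot b'=1$, and put $L=bb^{\mathsf T}$, $L'=b'b'^{\mathsf T}$. Then
$$[L,[L,L']]=2(bb'^{\mathsf T}+b'b^{\mathsf T})-2L.$$
So if $L,L'\in\mathfrak l$, then $\mathfrak l$ contains $(b-b')(b-b')^{\mathsf T}$, the matrix of the third side. By connectivity, $\mathfrak l$ contains $b_eb_e^{\mathsf T}$ for every pair $e$. These matrices span the symmetric maps of $\mathbf 1^\perp$, whose commutators span the antisymmetric ones.

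Finally, a smooth equivariant field with compact support in $U$ can be written on $U_0$ as
$$Y(x)=L(x)\,x,\qquad L(x)=Y(x)(x^{\mathsf T}x)^{-1}x^{\mathsf T}.$$
Here $L(x)$ is a linear map of $\mathbf 1^\perp$ whose entries are smooth, $O(d)$-invariant and compactly supported. Hence $Y\in\mathfrak h$. ∎
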